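\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Time Scales That Admit a Universal Adaptive Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampled versions of the high-gain adaptive controller shorten the sampling period until it suits the plant. We ask instead which fixed time scales allow an unknown linear plant to be stabilized at all. Suppose the time scale has bounded graininess and is known to the controller, and fix $2\le p\le\infty$. We prove that one adaptive controller stabilizes every stabilizable and detectable plant with given input and output dimensions, under $L^p$ disturbances and noise, if and only if no limit of translates of the time scale lies in the zero set of a nonzero trigonometric polynomial. When the condition fails, some minimum phase plant of relative degree one defeats even controllers that know it exactly. The condition sets no lower bound on the sampling rate. Two arbitrarily long, incommensurable periods satisfy it when used in Fibonacci order, but not in periodic, Thue--Morse or (almost surely) independent random order. We also settle a question of Gravagne, Davis and DaCunha: the output of the high-gain controller need not converge when its gain does, but it must if the time scale satisfies our condition.
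\end{abstract}

\section{Introduction}

A universal adaptive controller is a single feedback law that stabilizes a large class of plants without being told their parameters or their order. In continuous time, a proportional gain that grows with the output energy does this for minimum phase plants with positive high-frequency gain (see \cite{BW}). A search among linear controllers does it for all stabilizable and detectable plants \cite{Martensson,MD}. Under sample-and-hold the situation is less settled. Owens \cite{Owens} and Ilchmann and Townley \cite{IT} recover the high-gain result by letting the controller raise its own sampling rate. Gravagne, Davis and DaCunha \cite{GDD} place this scheme on a general time scale, subject to an upper bound on the graininess that falls as the gain rises. In these works the attainable rate must be unlimited, and a further condition is needed to exclude oscillations hidden between samples.

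This paper has three aims. The first is to determine exactly which time scales of bounded graininess support universal adaptive stabilization in the presence of disturbances (Theorem \ref{main}). The only obstruction is one we call \emph{resonance}, and it is unchanged by dilating the time scale. Along the way we obtain a necessary and sufficient test for an individual plant, and a single controller that stabilizes every plant passing the test. The second aim is to recognize resonance in concrete schedules. A theorem from Diophantine geometry yields a criterion for all time scales with finitely many gap lengths (Theorem \ref{finite}). In particular, there are fixed, arbitrarily slow schedules on which one controller stabilizes every stabilizable and detectable plant. The third aim is to answer the question on output convergence left open in \cite{GDD} (Theorem \ref{proto}).

Our controller is dynamic, and it uses advance knowledge of the instants at which the input may change. It need not know in advance when measurements will arrive.

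\section{Background}

Two classes of plants appear below.

\begin{description}
\item[(A1)] The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{q\times n}$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable.

\item[(A2)] In addition $m=q=1$, $CB>0$, and the plant is minimum phase.
\end{description}

The adaptive controller will know only $m$ and $q$. Our positive results hold for all of (A1). The counterexamples already occur in (A2), the single-input case of the class in \cite{GDD}.

For uniform sampling, the possible loss of stabilizability and detectability is classical \cite{KHN,Hautus}. Several remedies use nonuniform sampling. Kreisselmeier \cite{Kreisselmeier} gives periodic patterns that preserve controllability and observability for all plants of a given order. Wang et al.\ \cite{Wang} allow arbitrary instants, provided there are enough of them relative to the order and the frequencies of the plant. Park and Sahai \cite{PS} use nonuniform sampling to remove the effect of aliasing from Kalman filtering with random erasures. In harmonic analysis, Matei and Meyer \cite{MM} show that simple quasicrystals sample every compact spectrum of small enough measure. These results supply good schedules for particular purposes. Here we characterize all good schedules for feedback stabilization, with no information about the plant.

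Some of our tools are borrowed. The switching logic follows M\aa rtensson \cite{Martensson}, Fu and Barmish \cite{FB}, and Miller and Davison \cite{MD}. Obtaining uniform estimates from limits of translates is the method of limiting equations \cite{Artstein}. Inequalities of the type in Lemma \ref{gram} are familiar from \cite{AM,TWX}.

\section{A Time Scale Model}

A time scale is here a closed set $\T\subset[0,\infty)$ that contains $0$ and is unbounded above \cite{BP}. For real $t\ge0$ put
$$[t]_\T:=\max\{s\in\T:s\le t\},\qquad \sigma_\T(t):=\inf\{s\in\T:s>t\}.$$
The same notation is used for other closed subsets of $\R$. The graininess is $\mu(t)=\sigma_\T(t)-t$ for $t\in\T$. We identify a function $f$ on $\T$ with its held extension $f([t]_\T)$, so that delta integrals become ordinary integrals.

We allow the actuator and the sensor to run on different time scales. The following is assumed everywhere except in Theorem \ref{nominal}.

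\begin{description}
\item[(A3)] The input scale $\T$ and the output scale $\Sb$ have graininess at most some $\mu_\infty\in(0,\infty)$.
\end{description}

With a disturbance $w$ and measurement noise $v$, the system is
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu([t]_\T)+w(t),\qquad y(s)=Cx(s)+v(s),\quad s\in\Sb.
\end{equation}
If $\Sb=\T$ and $w=v=0$, its restriction to $\T$ is the dynamic equation of \cite{GDD}. Note that we follow $x$ at all real times.

Fix $p\in[2,\infty]$. Write $|\cdot|$ for the Euclidean norm and $\|f\|_J$ for the $L^p$ norm of a signal on an interval $J$, omitting $J$ when $J=[0,\infty)$. Set
$$D:=|x(0)|+\|w\|+\|v\|.$$

\begin{definition}\label{stab}
A \emph{controller} is any rule that determines $u(t)$, $t\in\T$, from the record $\{(s,y(s)):s\in\Sb,\ s\le t\}$. It \emph{stabilizes} a plant if, whenever $D<\infty$, the closed loop has exactly one solution on each interval $[0,b]$ and $\|x\|+\|u\|<\infty$.
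\end{definition}

For a stabilized plant $\dot x\in L^p$ as well. Hence $x$ is bounded, and $x(t)\to0$ if $p<\infty$.

For a continuous function $\varphi$, let $\langle\varphi\rangle_\T(t)$ be its mean over the interval from $[t]_\T$ to $\sigma_\T(t)$, or $\varphi(t)$ if that interval is a point. This is a held function, namely the delta derivative of an antiderivative of $\varphi$. Since a held input is constant on each gap,
\begin{equation}\label{proj}
\int_a^b\varphi^Tu\,dt=\int_a^b\langle\varphi\rangle_\T^T\,u\,dt,\qquad a,b\in\T.
\end{equation}

\section{Stability Preliminaries}

Closed sets $Z_j\subset\R$ converge to $Z$ if every point of $Z$ is a limit of points $z_j\in Z_j$, and every cluster point of any sequence $z_j\in Z_j$ lies in $Z$. The elementary facts we need about this notion are in the Appendix. A \emph{trigonometric polynomial} is a finite sum $\sum c_\nu e^{\ii\omega_\nu t}$ with arbitrary real frequencies $\omega_\nu$.

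\begin{definition}
A \emph{limit set} of $\T$ is a limit of translates $\T-s_j$ with $s_j\to\infty$. The time scale is \emph{resonant} if some nonzero trigonometric polynomial vanishes on one of its limit sets.
\end{definition}

By taking a real or imaginary part, we may assume that the polynomial is real. The scale $h\mathbb N_0$ is resonant for every $h>0$. A scale with $\mu(t)\to0$ is nonresonant, because its only limit set is $\R$. The mixed scale $\mathbb P[a,b]$, which alternates intervals of length $a>0$ with gaps of length $b$, is nonresonant however large $b$ is.

To treat an individual plant, let
$$\mathcal E_\alpha(A):=\R^n\cap\bigoplus_{\operatorname{Re}\lambda=\alpha}\ker(A-\lambda I).$$
For $0\ne\xi\in\mathcal E_\alpha(A)$, the entries of $e^{-\alpha t}e^{At}\xi$ are trigonometric polynomials, and its norm lies between two positive constants.

\begin{definition}
A plant is \emph{compatible} with $(\T,\Sb)$ if the following hold for every $\alpha\ge0$.
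\begin{description}
\item[(O)] If $\xi\in\mathcal E_\alpha(A)$ and $Ce^{At}\xi$ vanishes on a limit set of $\Sb$, then $\xi=0$.
\item[(C)] If $\eta\in\mathcal E_\alpha(A^T)$ and $\int_0^tB^Te^{-A^Tr}\eta\,dr$ is constant on a limit set of $\T$, then $\eta=0$.
\end{description}
\end{definition}

In continuous time these are the Hautus conditions for detectability and stabilizability. The first lemma relates the two definitions.

\begin{lemma}\label{res}
If $\T$ and $\Sb$ are nonresonant, every plant in \textup{(A1)} is compatible. If either is resonant, then for each $\alpha>0$ there is an incompatible plant in \textup{(A2)} whose poles all have real part $\alpha$.
\end{lemma}

\begin{proof}
Suppose a plant in (A1) violates (O). By detectability some entry of $e^{-\alpha t}Ce^{At}\xi$ is a nonzero trigonometric polynomial, so $\Sb$ is resonant.

Suppose it violates (C) on a limit set $\Lambda$. By stabilizability some entry of $B^Te^{-A^Tt}\eta$ is not identically zero. If $\alpha>0$, this entry has an antiderivative $e^{-\alpha t}G(t)$ with $G$ a nonzero trigonometric polynomial. The antiderivative is constant on $\Lambda$ and tends to $0$ as $t\to\infty$, so $G$ vanishes on $\Lambda$. If $\alpha=0$, an antiderivative has the form $c_0t+G(t)$. Constancy on the unbounded set $\Lambda$ forces $c_0=0$. Then $G$ is nonconstant, and $G$ minus a constant vanishes on $\Lambda$. In both cases $\T$ is resonant.

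Conversely, let the real polynomial $f=\sum_{\nu=1}^nc_\nu e^{\ii\omega_\nu t}$, with distinct $\omega_\nu$ and nonzero $c_\nu$, vanish on a limit set. Its frequencies are symmetric about $0$. Take a real minimal realization of
\begin{equation}\label{bad}
\frac{(s+1)^{n-1}}{\prod_{\nu=1}^n(s-\alpha-\ii\omega_\nu)}.
\end{equation}
It satisfies (A2), and $\mathcal E_\alpha(A)=\mathcal E_\alpha(A^T)=\R^n$. By observability $e^{\alpha t}f(t)=Ce^{At}\xi$ for some $\xi\ne0$. By controllability $(e^{-\alpha t}f(t))'=B^Te^{-A^Tt}\eta$ for some $\eta\ne0$. So (O) fails if the limit set belongs to $\Sb$, and (C) fails if it belongs to $\T$.
\end{proof}

Next we turn compatibility into uniform estimates. For $a<b$ in $\T$, let $J(a,b):=\{t\in[a,b):[t]_\Sb\ge a\}$ and define the Gramians
\begin{align*}
M(a,b)&:=\int_{J(a,b)}e^{A^T([t]_\Sb-a)}C^TCe^{A([t]_\Sb-a)}\,dt,\\
W(a,b)&:=\int_a^b\langle\varphi_b\rangle_\T^T\langle\varphi_b\rangle_\T\,dt,\qquad \varphi_b(t):=B^Te^{A^T(b-t)}.
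\end{align*}

\begin{lemma}\label{gram}
Let the plant be compatible. For every sufficiently large $L$ there are $c,t_*>0$ such that
\begin{align}
|e^{A(b-a)}\xi|^2&\le\tfrac18|\xi|^2+c\,\xi^TM(a,b)\xi,\label{obs}\\
|e^{A^T(b-a)}\eta|^2&\le\tfrac18|\eta|^2+c\,\eta^TW(a,b)\eta\label{con}
\end{align}
for all $\xi,\eta\in\R^n$ and all $a,b\in\T$ with $a\ge t_*$ and $L\le b-a\le L+\mu_\infty$.
\end{lemma}

\begin{proof}
Consider an $L>\mu_\infty$ for which no $c,t_*$ give \eqref{obs}. There are then $a_j\to\infty$, $\ell_j=b_j-a_j\in[L,L+\mu_\infty]$ and unit vectors $\xi_j$ with
$$|e^{A\ell_j}\xi_j|^2>\tfrac18+j\,\xi_j^TM(a_j,b_j)\xi_j.$$
The left side is bounded, so $\xi_j^TM(a_j,b_j)\xi_j\to0$. Along a subsequence, $\ell_j\to\ell$, $\xi_j\to\xi$ and $\Sb-a_j\to\Lambda$. Dominated convergence and Lemma \ref{limits}(3),(4) give
\begin{equation}\label{hidden}
|\xi|=1,\qquad|e^{A\ell}\xi|^2\ge\tfrac18,\qquad Ce^{At}\xi=0\ \text{ on }\Lambda\cap(\mu_\infty,\ell).
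\end{equation}

Suppose this happens for arbitrarily large $L$, and put $s=\ell-\sqrt\ell$. By \eqref{hidden}, $|e^{As}\xi|\ge e^{-|A|\sqrt\ell}/\sqrt8$. The component of $e^{As}\xi$ in the stable subspace of $A$ is $O(e^{-\gamma s})$ for some fixed $\gamma>0$, and is therefore negligible in comparison. Let $L\to\infty$ along a suitable subsequence. Then $e^{As}\xi/|e^{As}\xi|$ tends to a unit vector $\xi'$ in the spectral subspace for $\operatorname{Re}\lambda\ge0$, and $\Lambda-s$ tends to a limit set $\Lambda'$. The intervals $(\mu_\infty-s,\sqrt\ell)$ exhaust $\R$, so $Ce^{At}\xi'=0$ on all of $\Lambda'$.

By the Jordan form, there are $\alpha\ge0$ and an integer $d\ge0$ such that
$$e^{As}\xi'=s^de^{\alpha s}\Big(\sum_\nu e^{\ii\omega_\nu s}\xi_\nu+o(1)\Big),\qquad s\to\infty,$$
where the $\xi_\nu$ are eigenvectors for distinct eigenvalues $\alpha+\ii\omega_\nu$. The sum is bounded away from zero. So along some sequence $s\to\infty$, the vectors $e^{As}\xi'/|e^{As}\xi'|$ tend to a unit vector $\xi''\in\mathcal E_\alpha(A)$, and $\Lambda'-s$ tends to a limit set $\Lambda''$. Then $Ce^{At}\xi''=0$ on $\Lambda''$, contrary to (O).

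For \eqref{con}, run time backward from $b_j$. If it fails for a given $L$, we obtain in the same way $\T-b_j\to\Lambda$ and a unit vector $\eta$ with $|e^{A^T\ell}\eta|^2\ge\frac18$, such that $\langle B^Te^{-A^T\cdot}\eta\rangle_\Lambda=0$ almost everywhere on $(-\ell,0)$. By \eqref{proj} for $\Lambda$, the antiderivative of $B^Te^{-A^Tt}\eta$ is constant on $\Lambda\cap(-\ell,0)$. The two passages to the limit above, applied to $e^{A^Ts}\eta$ and $\Lambda+s$, now contradict (C).
\end{proof}

Given $\tau_0\in\T$ and an integer $L\ge1$, divide time into \emph{blocks} $I_i=[\tau_i,\tau_{i+1})$ by
$$\tau_{i+1}:=\min\big(\T\cap[\tau_i+L,\infty)\big).$$
Write $M_i,W_i$ for the Gramians of $I_i$, and $\Phi_i:=e^{A(\tau_{i+1}-\tau_i)}$.

Let $\|x\|^*_J$ be the $\ell^p$ norm of the sequence of suprema of $|x|$ over the sets $J\cap[l,l+1)$, $l\in\mathbb N_0$. It dominates both $\|x\|_J$ and $\sup_J|x|$. By (A3), it also bounds the held output:
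\begin{equation}\label{ybound}
\|y\|_{[0,b)}\le\|v\|+\mathrm{const}\cdot\|x\|^*_{[0,b]}.
\end{equation}

\begin{lemma}\label{detect}
For a compatible plant there is $\Gamma_1$ such that every solution of \eqref{sys}, with any input, satisfies
$$\|x\|^*_{[0,b]}\le\Gamma_1\big(D+\|u\|_{[0,b)}+\|y\|_{[0,b)}\big),\qquad b>0.$$
\end{lemma}

\begin{proof}
Fix an integer $L$ as in Lemma \ref{gram} and fix $\tau_0\ge t_*$. Let $r_i$ be the sum of the $L^p$ norms of $u,y,w,v$ on $I_i$. On $J(\tau_i,\tau_{i+1})$, the function $Ce^{A([t]_\Sb-\tau_i)}x(\tau_i)$ equals $y-v$ minus the response to $u$ and $w$ since $\tau_i$. As $p\ge2$, its $L^2$ norm is at most a constant times $r_i$. Hence \eqref{obs} and variation of constants give
$$|x(\tau_{i+1})|\le\tfrac12|x(\tau_i)|+\mathrm{const}\cdot r_i.$$
Convolution with $(2^{-i})$ is bounded on $\ell^p$, which gives the estimate at the block endpoints up to $b$. Variation of constants extends it to $[0,\tau_0]$ and to the interiors of the blocks, whose lengths lie between $1$ and $L+\mu_\infty$.
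\end{proof}

We now describe the linear controllers among which the adaptive law will search. A \emph{candidate} consists of a model $(A,B,C)$ of any order, an integer $L\ge1$ and a number $\varepsilon>0$. It is started at some $\tau_0\in\T$ with $\hat x_0=0$. On $I_i$ it applies
\begin{equation}\label{law}
u(t)=-\langle\varphi_{\tau_{i+1}}\rangle_\T(t)\,(\varepsilon I+W_i)^{-1}\Phi_i\hat x_i
\end{equation}
and simulates $\dot z=Az+Bu$ with $z(\tau_i)=\hat x_i$. At the end of the block it sets
\begin{equation}\label{update}
\hat x_{i+1}=z(\tau_{i+1})+\Phi_i(\varepsilon I+M_i)^{-1}\!\int_{J(\tau_i,\tau_{i+1})}\!e^{A^T([t]_\Sb-\tau_i)}C^T(y-Cz)([t]_\Sb)\,dt.
\end{equation}
All matrices here are computed from the model. Equation \eqref{law} uses $\T$ one block ahead, while \eqref{update} uses only the past of $\Sb$. We regard $\hat x$ as the step function equal to $\hat x_i$ on $I_i$.

\begin{lemma}\label{good}
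For a compatible plant there are a candidate with rational data and constants $\Gamma_2,t_*$ such that, whenever the candidate is started at $\tau_0\ge t_*$,
$$\|x\|^*_{[\tau_0,\infty)}+\|u\|_{[\tau_0,\infty)}+\|\hat x\|_{[\tau_0,\infty)}\le\Gamma_2\big(|x(\tau_0)|+\|w\|+\|v\|\big).$$
\end{lemma}

\begin{proof}
Take an integer $L$ and $c,t_*$ from Lemma \ref{gram}, and a rational $\varepsilon\in(0,1/(2c)]$. First let the model be the plant itself and let $w=v=0$. Put $e_i=x(\tau_i)-\hat x_i$. Then \eqref{proj}, \eqref{law} and \eqref{update} give
\begin{align*}
\hat x_{i+1}&=\varepsilon(\varepsilon I+W_i)^{-1}\Phi_i\,\hat x_i+\Phi_i(\varepsilon I+M_i)^{-1}M_i\,e_i,\\
e_{i+1}&=\Phi_i\,\varepsilon(\varepsilon I+M_i)^{-1}e_i.
\end{align*}
For $\xi=\varepsilon(\varepsilon I+M_i)^{-1}e$, the spectral theorem gives $|\xi|\le|e|$ and $\xi^TM_i\xi\le\frac\varepsilon4|e|^2$. Thus \eqref{obs} yields $|e_{i+1}|\le\frac12|e_i|$. The same argument with \eqref{con}, applied to the transpose, shows that the coefficient of $\hat x_i$ has norm at most $\frac12$. The remaining coefficient has norm at most $\kappa:=e^{|A|(L+\mu_\infty)}$. So each block contracts the norm $|\hat x|+4\kappa|e|$ by the factor $\frac34$.

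Now keep the plant fixed and vary the model. The map from $(\hat x_i,e_i)$ to $(\hat x_{i+1},e_{i+1})$ is built from exponentials and integrals over intervals of length at most $L+\mu_\infty$, and from inverses of matrices bounded below by $\varepsilon I$. It is therefore continuous in the model, uniformly in $i$ and $\tau_0$. For a nearby rational model it contracts by $\frac78$.

Disturbances add at most a constant times $\|w\|_{I_i}+\|v\|_{I_i}$ at each step. The estimate follows by summation, as in Lemma \ref{detect}.
\end{proof}

\section{System Stability}

List the rational candidates with $m$ inputs and $q$ outputs as $K_1,K_2,\dots$, so that each occurs infinitely often. The nondecreasing function
\begin{equation}\label{gain}
k(t):=\|y\|_{[0,t)}+\|u\|_{[0,t)}+\|\hat x\|_{[0,t)}
\end{equation}
plays the part of the adaptive gain. The controller $\mathcal U$ works in stages, with $T_1=0$. In stage $j$ it starts $K_j$ at time $T_j$ and runs it until the first block endpoint $\tau$ at which
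\begin{equation}\label{switch}
k(\tau)>j\,\big(1+k(T_j)\big).
\end{equation}
That endpoint, if there is one, is $T_{j+1}$. Note that $\mathcal U$ depends only on $\T$, $m$, $q$ and $p$.

\begin{theorem}[Sufficiency]\label{suff}
Under \textup{(A3)}, $\mathcal U$ stabilizes every plant compatible with $(\T,\Sb)$. If $D<\infty$, it switches finitely often and $\lim_{t\to\infty}k(t)<\infty$.
\end{theorem}

\begin{proof}
The input on a block is fixed at the start of that block, and blocks have length at least $1$. Hence the closed loop has a unique solution, and $T_j\ge j-1$.

Let $K$ be the candidate of Lemma \ref{good}. Consider a stage $j\ge t_*+1$ with $K_j=K$, and any block endpoint $\tau$ of that stage. Lemma \ref{detect} gives
$$|x(T_j)|\le\|x\|^*_{[0,T_j]}\le\Gamma_1\big(D+k(T_j)\big).$$
By causality, Lemma \ref{good} bounds $x$, $u$ and $\hat x$ between $T_j$ and $\tau$. Together with \eqref{ybound}, this gives
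$$k(\tau)\le\Gamma\big(D+k(T_j)\big)\le\Gamma(1+D)\big(1+k(T_j)\big),$$
with $\Gamma$ independent of $j$ and $\tau$. If also $j\ge\Gamma(1+D)$, then \eqref{switch} never occurs in this stage.

Since $K$ appears infinitely often in the list, there is a last stage. In that stage \eqref{switch} fails at every block endpoint, so $k$ is bounded. Thus $u,y\in L^p$, and Lemma \ref{detect} gives $x\in L^p$.
\end{proof}

The next theorem shows that knowledge of the plant would not enlarge the class of plants that can be stabilized.

\begin{theorem}[Necessity]\label{nec}
Under \textup{(A3)}, no controller stabilizes an incompatible plant, even if it is designed with full knowledge of the plant, $\T$ and $\Sb$.
\end{theorem}

\begin{proof}
Suppose a controller does, and fix $x(0)$. We prove the following claim. Given disturbances $(w,v)$ of finite norm and bounded support, and numbers $R,\delta>0$, one can add disturbances of norm $O(\delta)$, supported in an arbitrarily late interval $(a,b]$, so that
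\begin{equation}\label{large}
|x(b)|+\|u\|_{[0,b)}\ge R.
\end{equation}
Below, $H$ is a large number and $\gamma:=\delta H^{-1/p}$, so that $\gamma H\to\infty$ as $H\to\infty$.

First suppose (O) fails, for $\alpha$, $\xi$ and $\Lambda=\lim(\Sb-s_j)$. Choose $c$ with $c^{-1}e^{\alpha t}\le|e^{At}\xi|\le ce^{\alpha t}$. Let $a=s_j$ and $b=a+H$. Define $\tilde x=0$ up to time $a$, and for $0<t\le H$ put
$$\tilde x(a+t)=\pm\gamma\,e^{At}\xi\int_0^te^{-\alpha r}dr,\qquad\tilde w(a+t)=\pm\gamma\,e^{-\alpha t}e^{At}\xi.$$
Then $\dot{\tilde x}=A\tilde x+\tilde w$, $\|\tilde w\|\le c\delta$ and $|\tilde x(b)|\ge\gamma H/c$. Fix $H$ so that $\gamma H/c\ge R$.

Let $\tilde v=-C\tilde x$ on $\Sb\cap(a,b]$. Since $Ce^{At}\xi$ vanishes on $\Lambda$, we have $\sup|\tilde v|\to0$ as $j\to\infty$, so $\|\tilde v\|\le\delta$ for large $j$. If $(x,u)$ is the old solution, then $(x+\tilde x,u)$ produces the same measurements up to time $b$ under the new disturbances. It is therefore the new solution on $[0,b]$. One of the two signs gives $|x(b)+\tilde x(b)|\ge R$.

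Now suppose (C) fails, for $\alpha$, $\eta$ and $\Lambda=\lim(\T-s_j)$. We may assume $s_j\in\T$: replacing $s_j$ by $[s_j]_\T$ and passing to a subsequence only translates $\Lambda$ and moves $\eta$ along its orbit. Put $\zeta(t)=e^{-A^Tt}\eta$, and choose $c$ with $c^{-1}e^{-\alpha t}\le|\zeta(t)|\le ce^{-\alpha t}$. Let $a=s_j$ lie beyond the old disturbances, and let $b=[a+H]_\T$ and $\ell=b-a$. Apply
$$\tilde w(a+t)=\pm\gamma\,\zeta(t)/|\zeta(t)|,\qquad0<t\le\ell,$$
with the sign of $\eta^Tx(a)$. This does not affect $x(a)$, and $\|\tilde w\|\le\delta$. Whatever input the controller now applies, \eqref{proj} gives
$$\zeta(\ell)^Tx(b)=\eta^Tx(a)\pm\gamma\int_0^\ell|\zeta|\,dt+\int_0^\ell\langle B^T\zeta\rangle_{\T-a}^T(t)\,u(a+t)\,dt.$$
By Lemma \ref{limits}(3),(5) and dominated convergence, $\langle B^T\zeta\rangle_{\T-s_j}\to0$ in $L^2[0,H]$. So the last term is at most $\delta_j\|u\|_{[0,b)}$ in modulus, where $\delta_j\to0$ for fixed $H$. Since $|\zeta(t)|\ge c^{-2}|\zeta(\ell)|$ on $[0,\ell]$,
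$$|x(b)|\ge\gamma c^{-2}(H-\mu_\infty)-ce^{\alpha H}\delta_j\|u\|_{[0,b)}.$$
Taking first $H$ and then $j$ large proves \eqref{large}.

Finally, start from $w=v=0$ and apply the claim on successive intervals, with $R=1,2,\dots$ and $\delta=2^{-R}$. The accumulated disturbances have finite norm. By uniqueness, later additions do not change the solution on earlier intervals, so \eqref{large} holds for every $R$. Thus $x$ is unbounded or $\|u\|=\infty$, a contradiction.
\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{main}
Under \textup{(A3)}, and for each $p\in[2,\infty]$, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\T$ and $\Sb$ are nonresonant.
\item[\textup{(ii)}] For all $m$ and $q$, the controller $\mathcal U$ stabilizes every plant in \textup{(A1)} with $m$ inputs and $q$ outputs.
\item[\textup{(iii)}] Each plant in \textup{(A2)} is stabilized by some controller, which may depend on the plant.
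\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{res} and Theorem \ref{suff} show that (i) implies (ii), which contains (iii). If (i) fails, Lemma \ref{res} gives an incompatible plant in (A2), and Theorem \ref{nec} shows that (iii) fails.
\end{proof}

Limit sets enter because a disturbance can exploit a long stretch on which a mode is almost hidden. Without disturbances only exact vanishing matters, and there is a companion result that needs no bound on the graininess. An \emph{exponential polynomial} is a finite sum of terms $ct^de^{\lambda t}$. The use of analyticity in the parameters below is in the spirit of \cite{Sontag}.

\begin{theorem}\label{nominal}
Let $\Sb=\T$ be any time scale, and let $w=v=0$. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] No nonzero exponential polynomial vanishes on a tail $\T\cap[t_0,\infty)$.
\item[\textup{(ii)}] For all $m,q$ and every starting time $t_0\in\T$, one controller achieves $x(t)\to0$ for every plant in \textup{(A1)} of these dimensions and every $x(t_0)$.
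\item[\textup{(iii)}] For every $t_0\in\T$ and every plant in \textup{(A2)}, some controller started at $t_0$ achieves $x(t)\to0$ for every $x(t_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Suppose a real exponential polynomial $f\ne0$ vanishes on the tail from $t_0\in\T$. After multiplying it by $e^{\alpha t}$, we may assume that all its exponents have positive real part. As in \eqref{bad}, now allowing repeated poles, $f(t)=Ce^{A(t-t_0)}\xi$ for a plant in (A2). The initial states $0$ and $\xi$ produce the same measurements, and hence the same input. The two solutions differ by $e^{A(t-t_0)}\xi$, which does not tend to $0$. So (iii) implies (i).

Assume (i). We first check that the state of a stabilizable model can be steered into its stable subspace in finite time, starting from any $\tau\in\T$. Let $\Pi$ be the spectral projection for $\operatorname{Re}\lambda\ge0$. It suffices that the columns of $\Pi\int_\tau^te^{-Ar}B\,dr$, for $t\in\T$ with $t\ge\tau$, span the range of $\Pi$. Otherwise some $\eta=\Pi^T\eta\ne0$ makes $\int_\tau^t\eta^Te^{-Ar}B\,dr$ vanish on a tail. By (i) it vanishes identically, contrary to stabilizability.

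Call a stabilizable model together with a state at $t_0$ a \emph{hypothesis}. Its size is the least integer bounding its order and the moduli of all its entries. The controller adopts a hypothesis of least size that reproduces the record so far. It steers that hypothesis into its stable subspace and then applies $u=0$. At a fixed increasing, unbounded sequence of times in $\T$ it compares the predictions with the record, and it starts again if they disagree.

The true plant always reproduces the record, so the adopted hypotheses have bounded size. Suppose infinitely many are rejected, the $l$th because of the measurement at time $s_l$. Infinitely many of them have the same order $n$. Let $Z_l$ be the set of complex quadruples $(A,B,C,x(t_0))$ of order $n$ that reproduce $y(s_1),\dots,y(s_l)$ under the input actually applied. These sets decrease, and each is the common zero set of finitely many entire functions. A decreasing sequence of analytic sets is stationary on every compact set \cite[Chapter 5]{GR}. But whenever the $l$th hypothesis has order $n$, it lies in $Z_{l-1}\setminus Z_l$ and in a fixed compact set. This is a contradiction.

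So some hypothesis is kept forever, and eventually $u=0$. From then on its output and the true output are exponential polynomials that agree on a tail of $\T$. By (i) they agree at all real times. Thus $Cx(t)\to0$, and detectability gives $x(t)\to0$.
\end{proof}

\section{Nonresonant Time Scales}

It remains to recognize resonance. We begin with schedules assembled from finitely many sampling periods. The tool is the following theorem, which Kurasov and Sarnak \cite{KS} also use, in a quantitative form, to study zero sets of trigonometric polynomials.

\begin{theorem}\textup{\cite{Laurent}}\label{laurent}
If $\Gamma$ is a finitely generated subgroup of $(\mathbb C^*)^N$ and $V\subset(\mathbb C^*)^N$ is an algebraic subvariety, then $V\cap\Gamma$ is a finite union of cosets of subgroups of $\Gamma$.
\end{theorem}

A \emph{run} is a finite set of consecutive points of a time scale. A \emph{periodic set} is a set $F+d\Z$ with $F$ finite and $d>0$.

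\begin{theorem}\label{finite}
Let $\T=\{t_0<t_1<\cdots\}$, where the gaps $t_{i+1}-t_i$ take finitely many values. Then $\T$ is resonant if and only if a single periodic set contains translates of arbitrarily long runs of $\T$.
\end{theorem}

\begin{proof}
Suppose $F+d\Z$ is such a set. Center the runs at $0$ and pass to a subsequence along which the translations converge modulo $d$. This produces a limit set inside a translate of $F+d\Z$. Since $F+d\Z$ is the zero set of $\prod_{a\in F}\sin(\pi(t-a)/d)$, the scale is resonant.

Conversely, let $f=\sum_{\nu=1}^Nc_\nu e^{\ii\omega_\nu t}\ne0$ vanish on a limit set $\Lambda$. Because there are finitely many gap lengths, each run of $\Lambda$ is an exact translate of a run of $\T$. After a translation, $\Lambda=\{\lambda_i:i\in\Z\}$ in increasing order, with $\lambda_0=0$. It lies in the additive group $G$ generated by the gap lengths.

Apply Theorem \ref{laurent} to the image of $G$ under $g\mapsto(e^{\ii\omega_1g},\dots,e^{\ii\omega_Ng})$ and to the variety $\sum c_\nu z_\nu=0$. Taking preimages, we find that the zeros of $f$ in $G$ form a finite union of cosets of subgroups of $G$. The real zeros of $f$ are isolated, so each of these subgroups is discrete in $\R$, hence trivial or infinite cyclic. Therefore
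\begin{equation}\label{AP}
\{g\in G:f(g)=0\}=F_0\cup P_1\cup\dots\cup P_l,
\end{equation}
where $F_0$ is finite and the $P$'s are infinite arithmetic progressions.

Identify $G$ with a lattice $\Z^r$. Each progression lies on a line, and $(\lambda_i)_{i\ge0}$ is a path with bounded steps that tends to infinity. Two nonparallel lines contain only finitely many pairs of lattice points within a given distance of each other. Hence, for large $i$, progressions containing $\lambda_i$ and $\lambda_{i+1}$ are parallel. A tail of $\Lambda$ thus lies in finitely many parallel progressions. Their differences are commensurable, so their union is a periodic set. It contains translates of arbitrarily long runs of $\T$.
\end{proof}

Aperiodicity of the gap sequence is not enough. If two periods $h_1,h_2$ are used in Thue--Morse order, the gaps come in pairs of total length $h_1+h_2$. The scale then lies in $\{0,h_1,h_2\}+(h_1+h_2)\Z$ and is resonant. Sturmian orders behave differently.

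\begin{corollary}\label{sturm}
Let $h_1,h_2>0$ with $h_1/h_2$ irrational, let $\vartheta\in(0,1)$ be irrational, and let $\T$ consist of the points
\begin{equation}\label{fib}
t_i=h_1\big(i-\lfloor i\vartheta\rfloor\big)+h_2\lfloor i\vartheta\rfloor,\qquad i\in\mathbb N_0.
\end{equation}
Then every time scale $\Sb\subset\T$ of bounded graininess, including $\T$ itself, is nonresonant. Consequently $\mathcal U$ stabilizes every plant in \textup{(A1)} for every such $\Sb$.
\end{corollary}

\begin{proof}
Among any $i$ consecutive gaps, the number of length $h_2$ differs from $i\vartheta$ by less than $1$. So a limit set of $\T$, translated to contain $0$, lies in
$$\{n_1h_1+n_2h_2:\ n_1,n_2\in\Z,\ |n_2-\vartheta(n_1+n_2)|<1\}.$$
In $G\cong\Z^2$ this is a strip of irrational slope, and it meets each arithmetic progression in a finite set. By \eqref{AP}, a nonzero trigonometric polynomial has only finitely many zeros on any limit set of $\T$. A limit set of $\Sb$ is an infinite subset of a limit set of $\T$, so no such polynomial vanishes on it.
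\end{proof}

The choice $\vartheta=(\sqrt5-1)/2$ gives the Fibonacci order. The periods $h_1$ and $h_2$ may be as long, and as close to each other, as we please. Sets of this kind are simple quasicrystals, and their good behavior is closely related to the sampling theorem of \cite{MM}.

A second natural family consists of clocks with quasiperiodic jitter. We normalize the mean period to $1$.

\begin{theorem}\label{jitter}
Let $\vartheta$ be irrational. Let $\phi$ be real, continuous and $1$-periodic, with $\phi(0)=0$ and $|\phi|<\frac12$. The scale $\{l+\phi(l\vartheta):l\in\mathbb N_0\}$ is resonant if and only if the functions
$$X(s)=e^{2\pi\ii\phi(s)},\qquad Y(s)=e^{2\pi\ii(s+\vartheta\phi(s))}$$
satisfy $Q(X,Y)\equiv0$ for some nonzero polynomial $Q$. In particular, it is nonresonant if $\phi$ is a nonconstant trigonometric polynomial.
\end{theorem}

\begin{proof}
The limit sets are the translates of the sets $\{\lambda_l=l+\phi(s_0+l\vartheta):l\in\Z\}$, $s_0\in\R$. If $Q(X,Y)\equiv0$, then $Q(e^{2\pi\ii t},e^{2\pi\ii\vartheta t})$ vanishes on the one with $s_0=0$. It is a nonzero trigonometric polynomial because $\vartheta$ is irrational.

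Conversely, let $f\ne0$ vanish at every $\lambda_l$. Grouping its frequencies modulo $2\pi(\Z+\vartheta\Z)$, write
$$f(t)=\sum_re^{\ii\gamma_rt}\,Q_r\big(e^{2\pi\ii t},e^{2\pi\ii(s_0+\vartheta t)}\big),$$
with nonzero Laurent polynomials $Q_r$ and pairwise incongruent $\gamma_r$. Then
$$0=f(\lambda_l)=\sum_re^{\ii\gamma_rl}g_r(s_0+l\vartheta),\qquad g_r:=e^{\ii\gamma_r\phi}\,Q_r(X,Y).$$
The $g_r$ are continuous and $1$-periodic. Approximating them uniformly by Fourier polynomials shows that distinct terms are orthogonal in the mean over $l$, and that the mean square of the sum is $\sum_r\int_0^1|g_r|^2$. Hence each $Q_r(X,Y)$ vanishes identically. Multiplying one of them by a monomial gives $Q$.

For the last statement, write $\phi$ as a Laurent polynomial in $z=e^{2\pi\ii s}$. Being real and nonconstant, it contains a positive power of $z$. A relation $Q(X,Y)\equiv0$ reads
$$\sum_{a,b}c_{ab}\,z^b\exp\big(2\pi\ii(a+b\vartheta)\phi\big)=0,$$
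and it extends from the unit circle to all $z\ne0$. Let $z\to\infty$ along a ray on which the leading term of $\ii\phi$ is positive. The unique term with the largest $a+b\vartheta$ dominates the others, which is impossible.
\end{proof}

\section{Discussion}

We return to the proportional controller of \cite{GDD},
\begin{equation}\label{classic}
u=-ky,\qquad k^\Delta=|y|^2,\qquad k(0)>0,
\end{equation}
with $\Sb=\T$, $m=q$ and $w=v=0$. Theorem 5.3 of that paper concludes that $k$ is bounded, for minimum phase plants with $CB+(CB)^T>0$, when $\mu k$ stays below a plant-dependent constant. For a single input with $CB=1$, any constant less than $2$ is allowed. The authors ask whether it also follows that $y(t)\to0$.

\begin{theorem}\label{proto}
\textup{(a)} Suppose \eqref{classic} is applied to a plant in \textup{(A1)} on a nonresonant time scale of bounded graininess, and $k$ is bounded. Then $x(t)\to0$ through all real $t$.

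\textup{(b)} There are a plant in \textup{(A2)} with $CB=1$, a time scale and an initial state for which $k\le1$ and $\mu k\le\frac32$ at all times, but $y$ is unbounded on $\T$.
\end{theorem}

\begin{proof}
(a) Boundedness of $k$ puts $y$ and $u=-ky$ in $L^2$. Lemmas \ref{res} and \ref{detect} with $p=2$ give $\|x\|^*_{[0,\infty)}<\infty$, so $x(t)\to0$.

(b) Take
$$A=\begin{bmatrix}1&\pi\\-\pi&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=[1,0].$$
The only zero is at $1-\pi<0$. A gap of length $\delta$ with gain $k\le1$ multiplies the state by $N=I+\delta(A-kBC)+O(\delta^2)$. The kernel of $CN$ is therefore a line
\begin{equation}\label{line}
x_1=-\pi\delta\,(1+O(\delta))\,x_2.
\end{equation}

Suppose that at some sampling instant $y=0$, $k\le1$, and $|x|=r$ is large. Put $\delta=r^{-3/4}$. Until the next sample $u=0$, so the state rotates with angular speed $\pi$ and grows like $e^t$, while $k$ does not change. It meets the line \eqref{line} after a time $1+O(\delta)$. Take the next sample there, so that $|y|=\pi e\,r^{1/4}(1+O(\delta))$. Take another sample $\delta$ later. At that instant $y=0$ again, $|x|=er(1+O(\delta))\ge2r$, and $k$ has increased by $O(\delta r^{1/2})=O(r^{-1/4})$.

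Start with $k(0)=\frac12$ and $x(0)=(0,r_0)^T$, and repeat this construction. The increments of $k$ sum to $O(r_0^{-1/4})$. For large $r_0$ we thus have $k\le1$ and $\mu\le\frac32$ throughout. The output at every second sample tends to infinity in modulus.
\end{proof}

To expose hidden oscillations, \cite{GDD} proposes multiplying the step size either by a repeated finite pattern or by random numbers. With the gain frozen, the first choice gives a periodic time scale. It fails the conditions of both Theorem \ref{main} and Theorem \ref{nominal}, so no fixed pattern serves plants of all orders.

The second choice separates the two theorems. Let the gaps be independent, identically distributed, positive and bounded, and let $h>0$ lie in the support of their law. Almost surely, for every $N$, some $N$ consecutive gaps are all within $N^{-2}$ of $h$. So $h\Z$ is a limit set, and a second-order plant already defeats every controller. Here the disturbance may depend on the realized schedule, and we make no claim about mean-square stability.

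On the other hand, an exponential polynomial $f\ne0$ has a bounded number of zeros per unit interval. Indeed, its normalized translates lie on the unit sphere of a finite-dimensional space of entire functions. Gaps drawn uniformly from an interval $(0,h)$ almost surely exceed every such bound on every tail. Thus Theorem \ref{nominal} applies to them, and regulation is possible in the absence of disturbances.

For the controller \eqref{classic} there is also a deterministic choice. Let the $i$th step be the $i$th gap of \eqref{fib} divided by the current gain, with $h_1,h_2$ small enough for the bound of \cite{GDD}. If $k\to k_\infty<\infty$, the resulting time scale has the limit sets of \eqref{fib} dilated by $1/k_\infty$. By Theorem \ref{proto}(a) the whole state converges, with no condition on the order or the eigenvalues of $A$.

A further question in \cite{GDD} is how long a shared network may block a control loop. Suppose the blocked packets are measurements, and the actuator keeps the schedule \eqref{fib}. Corollary \ref{sturm} then shows that $\mathcal U$ needs no deadline. The outages may be unpredictable, and their lengths need only have some finite bound, which the controller does not have to know.

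Finally, rounding the sampling instants to a clock tick always produces a resonant scale. For a fixed compatible plant, however, a fine enough tick does no harm. Otherwise there would be unit vectors violating (O) or (C) on sets arbitrarily close to limit sets of the original scales. Lemma \ref{limits}(2) would then give a violation on a limit set itself.

\section{Conclusions}

Among known time scales of bounded graininess, universal adaptive stabilization under $L^p$ disturbances, $2\le p\le\infty$, is possible exactly on the nonresonant ones. On every pair of input and output scales of bounded graininess, one controller stabilizes all the plants that could be stabilized with full knowledge of their parameters. Once dynamic controllers are allowed, the sampling rate need be neither high nor adapted, and two incommensurable periods in Sturmian order suffice.

The controller $\mathcal U$ is an exhaustive search. It depends on $p$, and we give no useful bound on its transients. How the best possible transient grows with the order and the frequencies of the plant on a given nonresonant scale remains open.

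\section{Appendix}

We collect the properties of limit sets used above.

\begin{lemma}\label{limits}
Let $\T$ have graininess at most $\mu_\infty$, and let $\Lambda$ denote a limit set of $\T$.
\begin{enumerate}
\item Every sequence $s_j\to\infty$ has a subsequence along which $\T-s_j$ converges. Each limit set meets every closed interval of length $\mu_\infty$.
\item Translates of limit sets are limit sets. Every sequence of limit sets has a subsequence converging to a limit set.
\item If $\T-s_j\to\Lambda$, then $[t]_{\T-s_j}\to[t]_\Lambda$ and $\sigma_{\T-s_j}(t)\to\sigma_\Lambda(t)$ for all but countably many $t$.
\item If $f$ is continuous and $f([t]_\Lambda)=0$ for almost every $t\in(a,b)$, then $f=0$ on $\Lambda\cap(a,b)$.
\item If an antiderivative of a continuous function $\varphi$ is constant on $\Lambda$, then $\langle\varphi\rangle_\Lambda=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
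The convergence in question is Kuratowski convergence, under which the closed subsets of $\R$ form a compact metrizable space. Translation acts continuously on this space, and the limit sets form the $\omega$-limit set of $\T$, which is compact and invariant. Meeting a given compact interval is a closed condition. This proves 1 and 2.

For 3, discard the countably many endpoints of gaps of $\Lambda$. If $t$ lies in a gap $(a,b)$, then for large $j$ the set $\T-s_j$ has points near $a$ and near $b$, and none in a given compact subinterval of $(a,b)$. Otherwise $t$ is a limit of points of $\Lambda$ from both sides, so $\T-s_j$ eventually has points close to $t$ on both sides. Both limits follow in either case.

For 4, let $s\in\Lambda\cap(a,b)$, and let $t\downarrow s$ through points where $f([t]_\Lambda)=0$. Since $s\le[t]_\Lambda\le t$, continuity gives $f(s)=0$.

For 5, the integral of $\varphi$ over each gap is zero. At a right-dense point of $\Lambda$, $\varphi$ is a limit of vanishing difference quotients.
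\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, Detectability and stabilizability of time-varying discrete-time linear systems, \emph{SIAM J. Control Optim.} 19 (1981), 20--32.

\bibitem{Artstein} Z. Artstein, Uniform asymptotic stability via the limiting equations, \emph{J. Differential Equations} 27 (1978), 172--189.

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, 2001.

\bibitem{BW} C.~I. Byrnes and J.~C. Willems, Adaptive stabilization of multivariable linear systems, \emph{Proc. 23rd IEEE Conf. Decision and Control} (1984), 1574--1577.

\bibitem{FB} M. Fu and B.~R. Barmish, Adaptive stabilization of linear systems via switching control, \emph{IEEE Trans. Automat. Control} 31 (1986), 1097--1103.

\bibitem{GR} H. Grauert and R. Remmert, \emph{Coherent Analytic Sheaves}, Springer, 1984.

\bibitem{GDD} I.~A. Gravagne, J.~M. Davis and J.~J. DaCunha, A unified approach to high-gain adaptive controllers, arXiv preprint, January 2009.

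\bibitem{Hautus} M.~L.~J. Hautus, Stabilization, controllability and observability of linear autonomous systems, \emph{Indag. Math.} 32 (1970), 448--455.

\bibitem{IT} A. Ilchmann and S. Townley, Adaptive sampling control of high-gain stabilizable systems, \emph{IEEE Trans. Automat. Control} 44 (1999), 1961--1966.

\bibitem{KHN} R.~E. Kalman, Y.~C. Ho and K.~S. Narendra, Controllability of linear dynamical systems, \emph{Contrib. Differential Equations} 1 (1963), 189--213.

\bibitem{Kreisselmeier} G. Kreisselmeier, On sampling without loss of observability/controllability, \emph{IEEE Trans. Automat. Control} 44 (1999), 1021--1025.

\bibitem{KS} P. Kurasov and P. Sarnak, Stable polynomials and crystalline measures, \emph{J. Math. Phys.} 61 (2020), 083501.

\bibitem{Laurent} M. Laurent, \'Equations diophantiennes exponentielles, \emph{Invent. Math.} 78 (1984), 299--327.

\bibitem{Martensson} B. M\aa rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems Control Lett.} 6 (1985), 87--91.

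\bibitem{MM} B. Matei and Y. Meyer, Simple quasicrystals are sets of stable sampling, \emph{Complex Var. Elliptic Equ.} 55 (2010), 947--964.

\bibitem{MD} D.~E. Miller and E.~J. Davison, An adaptive controller which provides Lyapunov stability, \emph{IEEE Trans. Automat. Control} 34 (1989), 599--609.

\bibitem{Owens} D.~H. Owens, Adaptive stabilization using a variable sampling rate, \emph{Internat. J. Control} 63 (1996), 107--119.

\bibitem{PS} S.~Y. Park and A. Sahai, Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling, \emph{Proc. American Control Conference}, 2011.

\bibitem{Sontag} E.~D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, \emph{J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.

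\bibitem{Wang} L.~Y. Wang, C. Li, G. Yin, L. Guo and C.-Z. Xu, State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations, \emph{IEEE Trans. Automat. Control} 56 (2011), 2639--2654.

\end{thebibliography}

\end{document}
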